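# A Catalyst for Every Numerical Range: Near-Optimal Acceleration of Nonlinear Strongly Monotone Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

If the numerical range of a matrix lies in a compact convex set $\Omega\not\ni0$, then GMRES solves the associated linear system at the rate $e^{-g_\Omega}$ per step, where $g_\Omega$ is the exterior Green's function of $\Omega$ at the origin. We prove a global nonlinear counterpart. Consider a strongly monotone Lipschitz variational inequality whose Jacobians all have numerical range in $\Omega$, and let $\kappa=\max_\Omega|\zeta|/\min_\Omega\operatorname{Re}\zeta\ge4$. One deterministic algorithm, which is given no problem parameters, reaches relative accuracy $\epsilon$ with $2^{O(\sqrt{\log\kappa})}g_\Omega^{-1}\log(1/\epsilon)$ operator evaluations. In high dimension, every randomized algorithm needs $g_\Omega^{-1}\log(1/(2\epsilon))$ evaluations, even if it knows $\Omega$. This determines the complexity for every such $\Omega$ up to a factor $\kappa^{o(1)}$. The algorithm nests an accelerated proximal point reduction for non-gradient operators which, like RECAPP, needs only constant relative accuracy in its subproblems. We also obtain nearly matching bounds for cocoercive finite sums.

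## 1 Introduction

Proximal point methods turn a solver for strongly regularized problems into a solver for weakly regularized ones. In convex minimization, lowering the regularization from $\Lambda$ to $\lambda$ takes roughly $\sqrt{\Lambda/\lambda}$ subproblems [14, 12, 24]. Carmon, Jambulapati, Jin and Sidford [6] showed that constant relative accuracy in these subproblems is enough. Their method, RECAPP, therefore loses only a constant factor. It applies to saddle problems after one player is maximized out, but it requires an objective function.

Many equilibrium problems have no such function. They are variational inequalities: given a closed convex set $\mathcal Z\subseteq\mathbb R^d$ and $G:\mathcal Z\to\mathbb R^d$, find $z^\star\in\mathcal Z$ with
$$\langle G(z^\star),z-z^\star\rangle\ge0\quad\text{for all }z\in\mathcal Z.\tag{1}$$
For strongly monotone $G$ with condition number $\kappa$, halving the error takes $O(\kappa)$ evaluations [17, 28]. For gradient fields it takes $O(\sqrt\kappa)$ [29]. How much acceleration is available to the operators in between?

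Linear algebra suggests an answer. The *numerical range* of a matrix $J$ is $\{\xi^*J\xi:\xi\in\mathbb C^d,\ \|\xi\|=1\}$. It is a real segment when $J$ is symmetric, and it lies in the right half-plane when $J$ is monotone. If it lies in a compact convex set $\Omega\not\ni0$, then $k$ steps of GMRES reduce the residual by a factor $O(e^{-kg_\Omega})$, without knowledge of $\Omega$ [5]. Here $g_\Omega$ is the value at $0$ of the Green's function of $\mathbb C\setminus\Omega$ with pole at infinity. The proof applies a polynomial to one fixed matrix, so it breaks down when the Jacobian changes from point to point.

We show that nearly the same rate holds globally for nonlinear, constrained problems. Call $\Omega$ a *shape* if it is compact, convex, symmetric about the real axis and contained in $\{\operatorname{Re}\zeta\ge0\}$. Put
$$\mu=\min_{\zeta\in\Omega}\operatorname{Re}\zeta,\qquad L=\max_{\zeta\in\Omega}|\zeta|,\qquad\kappa=L/\mu.$$
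For Lipschitz $G$, write $W(G)\subseteq\Omega$ if the numerical range of $\nabla G(z)$ lies in $\Omega$ for almost every $z\in\mathcal Z$. The Jacobians need not be normal, commute or vary continuously. A point $z$ is *$\epsilon$-accurate* if $\|z-z^\star\|\le\epsilon\|z_{\rm start}-z^\star\|$, where $z_{\rm start}\in\mathcal Z$ is the starting point.

**Theorem 1 (Main result).** There is a deterministic algorithm, given only $z_{\rm start}$, evaluations of $G$ and projections onto $\mathcal Z$, such that the following holds for every shape $\Omega$ with $4\le\kappa<\infty$ and every $\epsilon\le1/4$.

(a) If $W(G)\subseteq\Omega$, its iterates are $\epsilon$-accurate after $2^{O(\sqrt{\log\kappa})}\,g_\Omega^{-1}\log(1/\epsilon)$ evaluations and projections.

(b) Any randomized algorithm that finds an $\epsilon$-accurate point with probability at least $1/2$, for all unconstrained affine $G$ with $W(G)\subseteq\Omega$ in all dimensions, needs a budget of at least $g_\Omega^{-1}\log(1/(2\epsilon))$ evaluations.

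The complexity also has an elementary description. Let $\theta_\Omega(t)$ be the half-angle under which $\Omega$ is seen from the point $-t$, and define
$$\theta_\Omega(t)=\max_{\zeta\in\Omega}|\arg(\zeta+t)|,\qquad\gamma(\theta)=\frac{\pi}{2(\pi-\theta)},\qquad\mathcal T_\Omega(\lambda,\Lambda)=\exp\int_\lambda^\Lambda\gamma(\theta_\Omega(t))\,\frac{dt}t.\tag{2}$$
Up to a universal constant, both parts of Theorem 1 hold with $\mathcal T_\Omega(\mu,L)$ in place of $g_\Omega^{-1}$. Each regularization scale thus has its own exponent in $[1/2,1]$, set by an angle. Table 1 lists examples.

| Constraint on $\zeta$, besides $\operatorname{Re}\zeta\ge\mu$ and $\lvert\zeta\rvert\le L$ | Example | Order of $\mathcal T_\Omega(\mu,L)$ |
|---|---|---|
| $\operatorname{Im}\zeta=0$ | gradient field | $\sqrt\kappa$ |
| $\lvert\operatorname{Im}\zeta\rvert\le\delta$ | field with small curl | $\sqrt{L\delta}/\mu$ |
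| $\lvert\arg\zeta\rvert\le\theta$ | sectorial field | $\kappa^{\gamma(\theta)}$ |
| $\lvert\operatorname{Im}\zeta\rvert\le\delta+\tan\theta\operatorname{Re}\zeta$ | sum of the previous two | $(\delta/\mu)(L/\delta)^{\gamma(\theta)}$ |
| none | general monotone field | $\kappa$ |

**Table 1. Special cases of our bounds**, for $\mu\le\delta\le L/2$. The same algorithm attains every row up to $2^{O(\sqrt{\log\kappa})}$.

The reduction behind Theorem 1 uses its subproblem solver as a black box. For an average of $n$ operators that are $1/L_c$-cocoercive, with $n\le L_c/(4\mu)$, it gives the complexity $n\,\mathcal T_\Omega(\mu,L_c/n)\log(1/\epsilon)$ up to a factor $(L_c/\mu)^{o(1)}$. A corresponding lower bound holds whenever $L_c/n\in\Omega$ (Theorem 3).

**Technical overview.** The proof has four ingredients.

The first replaces convexity. We extend the trajectory of the algorithm harmonically to a half-plane and integrate the numerical range condition over that half-plane. The interior terms integrate out. What remains is an inequality between the queried points alone, and it retains the exact angle at low frequencies.

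The second is a proximal point method with momentum of fractional order, tuned to this inequality. The inequality has enough slack to absorb errors proportional to the change in the operator value since the previous iterate. RECAPP makes a similar use of the previous iterate.

The third is nesting. Our reduction outputs a solver of the same kind that it consumes, and it loses only a constant factor. We compose it $O(\sqrt{\log\kappa})$ times, with a different angle at each level, to follow the curve $\theta_\Omega$.

The fourth is a counting argument. Since $\theta_\Omega$ is monotone, only $2^{O(\sqrt{\log\kappa})}$ sequences of angles are relevant. We can afford to try them all, so the algorithm does not need to know $\Omega$.

## 2 Additional Related Work

**Spectral shapes.** Convergence bounds for linear systems in terms of the numerical range appear in [11, 5, 10]. The closest work in optimization is by Azizian, Scieur, Mitliagkas, Lacoste-Julien and Gidel [4], who derive momentum methods and lower bounds for games from the shape of the Jacobian's spectrum. For nonlinear games their guarantees are local. Anderson acceleration is essentially GMRES on linear problems [35], and its classical nonlinear analysis is also local [33]. Vasin and Gasnikov [34] use potential theory to prove lower bounds under relative gradient error. Theorem 1(b) is the bound that this literature would predict. Our main contribution is the upper bound.

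**Acceleration through decomposition.** Accelerated rates are known when $G$ is supplied as a gradient plus a separate monotone or skew-symmetric operator [8, 7, 21]. Our algorithm sees only $G$, and we assume no decomposition.

**Frequency-domain methods.** Lemma 2 supplies a multiplier in the sense of Zames and Falb [37], for fields that are not gradients. Lessard, Recht and Packard [22] applied such multipliers to optimization algorithms. The continuation argument in Lemma 4 is adapted from Megretski and Rantzer [25]. Filters of fractional order with a constant phase margin go back to Bode [3].

**Other ingredients.** Our error criterion belongs to the family introduced in [32, 27]. Obtaining small residuals from additional regularization is the idea of [1, 20], recently applied to minimax problems in [16]. The parameter search is Levin's universal search [23]. The use of random rotations against randomized algorithms follows [36, 31, 9].

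**Paper organization.** Section 3 fixes notation and Section 4 presents the reduction. Sections 5 and 6 apply it and state the lower bounds. Section 7 discusses limitations. The appendices contain the full proofs.

## 3 Preliminaries

**General notation.** Norms are Euclidean. The constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ are universal. We assume that $\mathcal Z$ has nonempty interior; otherwise one works in its affine hull. We write $\mathsf{Proj}$ for the projection onto $\mathcal Z$, and $\Sigma_\theta=\{re^{i\phi}:r\ge0,\ |\phi|\le\theta\}$ for $\theta\in[0,\pi/2]$. The function $\theta_\Omega$ is nonincreasing. The function $\gamma$ is increasing and $(2/\pi)$-Lipschitz on $[0,\pi/2]$.

**Operators and pairs.** If $W(G)\subseteq\Omega$, then $G$ is $\mu$-strongly monotone. It is also $2L$-Lipschitz, because the norm of a matrix is at most twice its numerical radius. Let $A=G+N_{\mathcal Z}$, where $N_{\mathcal Z}$ is the normal cone. This operator is maximal monotone, and (1) reads $0\in A(z^\star)$. A *pair* is $(z,u)$ with $u\in A(z)$. When $\mu>0$, every pair satisfies $\|z-z^\star\|\le\|u\|/\mu$.

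**Proximal points.** For $\lambda>0$ and $s\in\mathbb R^d$, let $\operatorname{prox}_\lambda(s)$ be the unique $z$ with $\lambda(s-z)\in A(z)$. Monotonicity gives, for every pair $(z,u)$,
$$\|z-\operatorname{prox}_\lambda(s)\|\le\lambda^{-1}\|u+\lambda(z-s)\|,\qquad\|s-\operatorname{prox}_\lambda(s)\|\le\|s-z^\star\|.\tag{3}$$

## 4 Framework

### 4.1 Methods and Key Definitions

**Definition 1 ($\lambda$-solver).** A $\lambda$-solver $\mathsf S(s;z_{\rm init})$ takes a center $s\in\mathbb R^d$ and a guess $z_{\rm init}\in\mathbb R^d$. It returns a pair $(z,u)$ with
$$\|u+\lambda(z-s)\|\le\tfrac\lambda2\,\|z_{\rm init}-\operatorname{prox}_\lambda(s)\|.$$

Two facts follow from (3). Chaining $k$ calls, each started at the previous output, improves the factor $1/2$ to $2^{-k}$. Also, the output $(z,u)$ of $\mathsf S(s;s)$ satisfies
$$\|u\|\le2\lambda\|s-z^\star\|.\tag{4}$$

The first routine uses a $\Lambda$-solver to approximate $\operatorname{prox}_\lambda(s)$, where $\lambda\le\Lambda/16$. Given $\theta\in[0,\pi/2]$, set
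$$\beta=\frac1{\gamma(\theta)}\in[1,2],\qquad b=2^{-14},\qquad h_0=\frac\lambda{2\Lambda-\lambda},\qquad1+\frac1\alpha=\Big(1+\frac1b\Big)h_0^{-1/\beta}.$$
Then $\alpha\le b/2$ and $1/\alpha=O((\Lambda/\lambda)^{\gamma(\theta)})$. Define momentum weights $h_k$ by
$$\sum_{k\ge0}h_kw^k=h_0\left(\frac{1-\frac{1-b}{1+b}w}{1-\frac{1-\alpha}{1+\alpha}w}\right)^{\beta}.\tag{5}$$
Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that vanishes outside $(0,3)$ and equals $1$ on $[1,2]$. Let $C_1,C_2$ be sufficiently large universal integers.

> **Algorithm 1: $\mathsf{Filter}_{\lambda,\Lambda,\theta}(s;z_0,u_0)$**, where $(z_0,u_0)$ is a pair
>
> 1. Set $T=\lceil C_1/\alpha\rceil$, $v=-\frac2\lambda(u_0+\lambda(z_0-s))$, and $p_t=0$ for $t\le0$.
> 2. For $t=1,\dots,2T$:
>    - Set $a_t=\chi(t/T)\,v-\sum_{k\ge1}h_kp_{t-k}$ and $s_t=z_0+u_0/\Lambda+a_t/(1+h_0)$.
>    - Obtain $(z_t,u_t)$ from $C_2$ chained calls to the $\Lambda$-solver with center $s_t$, starting at $z_0+a_t-h_0p_{t-1}$.
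>    - Set $p_t=\frac2\lambda(u_t-u_0)+z_t-z_0$.
> 3. Return $\frac1T\sum_{t=T+1}^{2T}z_t$.

The filter converts a residual bound into a distance bound. The next routine places it between two steps that convert in the opposite direction. The result is again a solver.

> **Algorithm 2: one stage.** Let $\mathsf S_0$ be the given $\Lambda$-solver. For $i\ge1$ and $\lambda=16^{-i}\Lambda$, define $\mathsf S_i(s;z_{\rm init})$ as follows.
>
> 1. $(z_0,u_0)\leftarrow\mathsf S_{i-1}\big(\frac{s+15z_{\rm init}}{16};z_{\rm init}\big)$.
> 2. $y\leftarrow\mathsf{Filter}_{\lambda,\Lambda,\theta}(s;z_0,u_0)$, using $\mathsf S_0$.
> 3. Return $\mathsf S_{i-1}\big(\frac{s+15y}{16};y\big)$.

A *schedule of depth $m\ge1$* is a sequence $\gamma_1\le\dots\le\gamma_m$ with values in $\{\frac12+\frac i{2m}:0\le i\le m\}$. Put $\lambda_j=16^{-jm}\Lambda$. The *nested solver* of the schedule applies Algorithm 2 $m$ times. Stage $j$ passes from $\lambda_{j-1}$ to $\lambda_j$ with angle $\gamma^{-1}(\gamma_j)$.

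The *cost* of a schedule is the number of calls its nested solver makes to the original $\Lambda$-solver. This number does not depend on the input. Even if the angles are wrong for $G$, the nested solver returns a pair, so its progress can be checked.

Give each schedule of depth $m$ the *weight* $8^{-m}$. There are $\binom{2m}m\le4^m$ of them, so the weights sum to at most $1$.

> **Algorithm 3: $\mathsf{Search}(z,u)$**, where $(z,u)$ is a pair
>
> In rounds $i=1,2,\dots$, run every schedule whose cost is at most $2^i$ times its weight, with center and guess both equal to $z$. Return the first output $(z^+,u^+)$ with $\|u^+\|\le\|u\|/2$.

### 4.2 Complexity Bounds

In this subsection $\Omega$ is a shape and $W(G)\subseteq\Omega$. The proofs are in Appendix A.

**Proposition 1 (Filter).** If $\theta\ge\theta_\Omega(\lambda/2)$, the output $y$ of Algorithm 1 satisfies
$$\|y-\operatorname{prox}_\lambda(s)\|\le\frac{\|u_0+\lambda(z_0-s)\|}{2000\,\lambda}.$$

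*Proof sketch.* The harmonic extension gives $\langle p,Mx\rangle\ge0$ for $x_t=z_t-z_0$, where the Fourier multiplier $M$ has phase close to $\pi/2-\theta$ at low frequencies. The filter (5) lags by slightly less than $\pi-\theta$, so the product of the two has positive real part. This bounds the total oscillation of the trajectory independently of $T$. By monotonicity, a trajectory that oscillates little spends most of its time near the proximal point. ∎

**Proposition 2 (One stage).** Let $\lambda=16^{-k}\Lambda$ and $\theta\ge\theta_\Omega(\lambda/2)$. Then $\mathsf S_k$ is a $\lambda$-solver, and it makes $O((\Lambda/\lambda)^{\gamma(\theta)})$ calls to $\mathsf S_0$.

**Theorem 2 (Nested reduction).** Suppose that a $\Lambda$-solver is available.

(a) For every $\lambda\le\Lambda/16$, some schedule of depth $O(\sqrt{\log(\Lambda/\lambda)})$ gives a $\lambda'$-solver with $\lambda'\le\lambda$, at cost $2^{O(\sqrt{\log(\Lambda/\lambda)})}\,\mathcal T_\Omega(\lambda,\Lambda)$.

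(b) If $0<\mu\le\Lambda/4$, Algorithm 3 stops after $2^{O(\sqrt{\log(\Lambda/\mu)})}\,\mathcal T_\Omega(\mu,\Lambda)$ calls to the $\Lambda$-solver.

Part (a) allows $\mu=0$. If a solution lies within distance $R$ of the start, then by (4) the choice $\lambda=\epsilon/(2R)$ gives a pair with $\|u\|\le\epsilon$.

### 4.3 Comparisons of Error Criteria

**Comparison with RECAPP.** The criterion of [6] bounds a function-value error by a distance to the initial point plus a Bregman divergence to the previous iterate. In our setting, the starting point in Algorithm 1 makes the error proportional to $\|p_t-p_{t-1}\|$, which plays the role of that divergence. Definition 1 asks for an exact element of $A(z)$, which RECAPP does not. This is why we need no randomized debiasing.

**Comparison with Monteiro–Svaiter.** The criterion of [32, 27] also uses operator values, and compares the residual with the distance to the center. Definition 1 compares it with the error of an arbitrary guess. This allows calls to be chained and warm-started.

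## 5 Lipschitz Variational Inequalities

For $\Lambda\ge8L$, one projected step is a $\Lambda$-solver:
$$z'=\mathsf{Proj}(z_{\rm init}),\qquad z=\mathsf{Proj}\big(s-G(z')/\Lambda\big),\qquad u=G(z)-G(z')+\Lambda(s-z).\tag{6}$$
Searching over $\Lambda$ together with the schedule gives the following bound.

**Proposition 3 (Upper bound).** There is a deterministic algorithm with no parameters such that, whenever $W(G)\subseteq\Omega$, $4\le\kappa<\infty$ and $\epsilon\le1/4$, its iterates are $\epsilon$-accurate after $2^{O(\sqrt{\log\kappa})}\,\mathcal T_\Omega(\mu,L)\log(1/\epsilon)$ evaluations and projections.

The next lemma links the angles to potential theory.

**Lemma 1 (Angles and the Green's function).** Every shape with $4\le\kappa<\infty$ satisfies $\mathcal T_\Omega(\mu,L)\lesssim1/g_\Omega$.

We state the lower bound for averages $G=\frac1n\sum_iG_i$, where a query returns one value $G_i(z)$. Theorem 1 uses only $n=1$.

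**Proposition 4 (Lower bound).** Let $\Omega$ be a shape with $4\le\kappa<\infty$, and let $n\ge1$. For every randomized algorithm making at most $N$ queries, there is an unconstrained affine instance with $W(G)\subseteq\Omega$ and $z_{\rm start}=0$ on which its output $z$ satisfies
$$\|z-z^\star\|>\tfrac12e^{-g_\Omega N/n}\|z^\star\|$$
with probability at least $0.9$. If $\Omega$ lies in the disk with diameter $[0,\Lambda]$, each $G_i$ is $1/(n\Lambda)$-cocoercive.

*Proof sketch.* Take the Toeplitz matrix whose symbol is the exterior conformal map of $\Omega$. It has one nonzero subdiagonal, so a query reveals one new coordinate. The coordinates of the solution decay at the rate $e^{-g_\Omega}$. ∎

Theorem 1(a) follows from Proposition 3 and Lemma 1. Theorem 1(b) follows from Proposition 4. Appendix B proves all three statements.

## 6 Finite-sum Problems

Now let $G=\frac1n\sum_{i=1}^nG_i$, and assume that
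$$\frac1n\sum_{i=1}^n\|G_i(z)-G_i(z')\|^2\le L_c\,\langle G(z)-G(z'),z-z'\rangle\quad\text{for all }z,z'\in\mathcal Z.\tag{7}$$
This holds if every $G_i$ is $1/L_c$-cocoercive, meaning that it satisfies (7) on its own. Gradients of $L_c$-smooth convex functions are an example. As in [6], we take $\Lambda=L_c/n$ and solve the subproblems by variance reduction.

**Theorem 3 (Finite sums).** Let $\Omega$ be a shape with $0<\mu\le L_c/(4n)$, and let $\epsilon\le1/4$. Consider the problems that satisfy (7) and $W(G)\subseteq\Omega$.

(a) An algorithm that knows only $n$ and $L_c$ reaches an $\epsilon$-accurate point after
$$2^{O(\sqrt{\log(L_c/(n\mu))})}\;n\log(2n)\;\mathcal T_\Omega(\mu,L_c/n)\log(1/\epsilon)$$
component evaluations in expectation.

(b) If $L_c/n\in\Omega$, any randomized algorithm that succeeds with probability at least $1/2$ in all dimensions needs a budget of $\gtrsim n\,\mathcal T_\Omega(\mu,L_c/n)\log(1/\epsilon)$ component evaluations.

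For a real segment, the factor $n\,\mathcal T_\Omega$ is the familiar $\sqrt{nL_c/\mu}$. For a sector of half-angle $\theta$, it is of order $n^{1-\gamma(\theta)}(L_c/\mu)^{\gamma(\theta)}$. Only the average $G$ needs to have the given shape. The proof is in Appendix C.

## 7 Discussion

The numerical range governs the worst-case complexity of strongly monotone problems. Nonlinearity, constraints and ignorance of the shape together cost at most a factor $2^{O(\sqrt{\log\kappa})}$. We do not know whether this factor can be removed for general shapes, even when the shape is known.

Our bounds count oracle calls. The constants are large, and the filter stores its history, so the method is not proposed as a practical one. The lower bounds require high dimension. Finally, optimality is over the class $W(G)\subseteq\Omega$. Further structure, such as the max-structure studied in [6], can allow faster rates.

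## References

[1] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.

[2] A. Beznosikov, E. Gorbunov, H. Berard, N. Loizou. Stochastic gradient descent-ascent: unified theory and new efficient methods. AISTATS, 2023.

[3] H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[4] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. AISTATS, 2020.

[5] B. Beckermann. Image numérique, GMRES et polynômes de Faber. *C. R. Math.*, 2005.

[6] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. RECAPP: crafting a more efficient catalyst for convex optimization. ICML, 2022. arXiv:2206.08627.

[7] L. Chen, J. Wei. Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations. arXiv:2303.09009.

[8] Y. Chen, G. Lan, Y. Ouyang. Accelerated schemes for a class of variational inequalities. *Math. Program.*, 2017.

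[9] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.

[10] M. Crouzeix, C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.*, 2017.

[11] M. Eiermann. Fields of values and iterative methods. *Linear Algebra Appl.*, 1993.

[12] R. Frostig, R. Ge, S. Kakade, A. Sidford. Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. ICML, 2015.

[13] J. Garnett, D. Marshall. *Harmonic Measure*. Cambridge University Press, 2005.

[14] O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 1992.

[15] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[16] S. Ke, S. Mei, J. Zhang. Efficient parameter-free first-order methods for nonsmooth composite minimax optimization. arXiv:2609.25752.

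[17] G. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 1976.

[18] D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops. ALT, 2020.

[19] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[20] G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint, 2023.

[21] J. Lee, E. K. Ryu, C. Yun. Nesterov acceleration with operator decomposition. arXiv:2604.11105.

[22] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

[23] L. Levin. Universal sequential search problems. *Probl. Inf. Transm.*, 1973.

[24] H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.

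[25] A. Megretski, A. Rantzer. System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control*, 1997.

[26] G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.

[27] R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.

[28] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.

[29] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.

[30] B. Palaniappan, F. Bach. Stochastic variance reduction methods for saddle-point problems. NeurIPS, 2016.

[31] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

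[32] M. Solodov, B. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 1999.

[33] A. Toth, C. T. Kelley. Convergence analysis for Anderson acceleration. *SIAM J. Numer. Anal.*, 2015.

[34] A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643.

[35] H. Walker, P. Ni. Anderson acceleration for fixed-point iterations. *SIAM J. Numer. Anal.*, 2011.

[36] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[37] G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

## A Proofs for Section 4

**Notation.** For $x\in\ell^2(\mathbb Z;\mathbb R^d)$, let $\hat x(\omega)=\sum_tx_te^{-i\omega t}$. A bounded symbol $M$ with $M(-\omega)=\overline{M(\omega)}$ acts by $\widehat{Mx}=M\hat x$. An integral with no displayed variable means $\frac1{2\pi}\int_{-\pi}^\pi d\omega$.

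Fix the inputs of Algorithm 1, with $\theta\ge\theta_\Omega(\lambda/2)$. On $\mathcal X=\mathcal Z-z_0$, define
$$B(x)=\tfrac2\lambda\big(A(z_0+x)-u_0\big)+x=F(x)+N_{\mathcal X}(x)-n_0,$$
where
$$F(x)=\tfrac2\lambda\big(G(z_0+x)-G(z_0)\big)+x,\qquad n_0=\tfrac2\lambda\big(u_0-G(z_0)\big).$$
Then $B$ is maximal monotone, $0\in B(0)$, $F(0)=0$ and $W(F)\subseteq\Sigma_\theta$.

### A.1 An inequality along trajectories

**Lemma 2 (Multiplier).** There is a symbol $M$ such that $\langle p,Mx\rangle\ge0$ for all $x,p\in\ell^2$ with $p_t\in B(x_t)$ for every $t$. For $0\le\omega\le\pi$ it satisfies
$$|M(\omega)|\le2\omega,\qquad\operatorname{Re}M(\omega)\ge\frac{\omega^2}{50},\qquad\big|M(\omega)-\omega e^{i(\pi/2-\theta)}\big|\le\frac{13}{12}\omega^2.\tag{8}$$

*Proof.* Let $\ell(\omega)=|\omega|\sin\theta+i\omega\cos\theta$ for $\omega\in\mathbb R$, and let $\mathcal L$ be the corresponding Fourier multiplier on the real line.

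*Step 1: Continuous curves.* Let $X\in H^1(\mathbb R;\mathbb R^d)$ take values in a compact convex subset of $\mathcal X$. We claim that
$$\int_{\mathbb R}\langle F(X),\mathcal LX\rangle\,d\tau\ge0.\tag{9}$$

Suppose first that $F$ is smooth. Let $U(\tau,y)$ be the Poisson extension of $X$ to $y>0$. It takes values in the same convex set. Put $Y=F(U)$ and
$$I(y)=\int_{\mathbb R}\langle Y,\ \cos\theta\,U_\tau-\sin\theta\,U_y\rangle\,d\tau.$$
The Fourier transform of $U(\cdot,y)$ is $e^{-y|\omega|}\hat X(\omega)$, and $\|Y\|$ is at most a constant times $\|U\|$. Hence $I(y)\to0$ as $y\to\infty$, and $I(0+)$ is the left side of (9).

Using $U_{yy}=-U_{\tau\tau}$ and integrating by parts in $\tau$ gives
$$I'(y)=\int_{\mathbb R}\Big[\cos\theta\big(\langle Y_y,U_\tau\rangle-\langle Y_\tau,U_y\rangle\big)-\sin\theta\big(\langle Y_\tau,U_\tau\rangle+\langle Y_y,U_y\rangle\big)\Big]d\tau.$$
Let $\xi=U_\tau+iU_y$ and $\zeta=\xi^*\nabla F(U)\xi\in\Sigma_\theta$. The integrand equals $\cos\theta\operatorname{Im}\zeta-\sin\theta\operatorname{Re}\zeta$, which is nonpositive. This proves (9) for smooth $F$.

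For Lipschitz $F$, let $V$ be a random vector with a smooth density compactly supported in the interior of $\mathcal X$. Set
$$F_\varepsilon(x)=(1-\varepsilon)^{-1}\,\mathbb E\big[F((1-\varepsilon)x+\varepsilon V)-F(\varepsilon V)\big].$$
This map is smooth, it vanishes at $0$, and its Jacobians are averages of those of $F$. So (9) holds for $F_\varepsilon$. Dominated convergence gives it for $F$.

*Step 2: Sequences.* Suppose that $x$ and $p$ have finite support. Let $\bar x(\tau)=x_{\lfloor\tau\rfloor}$ and $\bar p(\tau)=p_{\lfloor\tau\rfloor}$, and put $X=(1+\mathcal L)^{-1}\bar x$. Then $X\in H^1$, because $|1+\ell(\omega)|^2\ge1+\omega^2$.

We have $(1+\ell)^{-1}=\int_0^\infty e^{-r}e^{-r\ell}\,dr$, and $e^{-r\ell}$ is the Fourier transform of a shifted Cauchy law or a point mass. So $X$ is the convolution of $\bar x$ with a probability measure. It therefore takes values in the convex hull of the $x_t$, and $\int_{\mathbb R}(\bar x-X)\,d\tau=0$.

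Write $\bar p=F(\bar x)+\bar n-n_0$ with $\bar n\in N_{\mathcal X}(\bar x)$. Since $\langle\bar n,\bar x-X\rangle\ge0$ and $F$ is monotone,
$$\int_{\mathbb R}\langle\bar p,\bar x-X\rangle\,d\tau\ \ge\int_{\mathbb R}\langle F(X),\bar x-X\rangle\,d\tau=\int_{\mathbb R}\langle F(X),\mathcal LX\rangle\,d\tau\ \ge0.$$
By Plancherel's theorem, the left side equals $\langle p,Mx\rangle$, where
$$M(\omega)=\sum_{k\in\mathbb Z}\rho_k\,M_0(\omega+2\pi k),\qquad M_0=\frac\ell{1+\ell},\qquad\rho_k=\Big(\frac{\sin(\omega/2)}{\omega/2+\pi k}\Big)^2,\qquad\sum_k\rho_k=1.$$
Because $0\in B(0)$ and $M$ is bounded, truncation extends the inequality to $\ell^2$.

*Step 3: The symbol.* Since $\operatorname{Re}\ell\ge0$, we have $\operatorname{Re}M_0\ge|M_0|^2$. So $M_0$ takes values in a disk of diameter $1$. For $0\le\omega\le\pi$, it follows that
$$|M(\omega)-M_0(\omega)|\le1-\rho_0\le\omega^2/12.$$
Also $|M_0(\omega)-\ell(\omega)|\le\omega^2$ and $\omega/(1+\pi)\le|M_0(\omega)|\le\omega$. Finally, $\operatorname{Re}M\ge\rho_0|M_0|^2$ with $\rho_0\ge4/\pi^2$. These bounds give (8). ∎

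### A.2 The filter

Let $\Phi(\omega)=\sum_kh_ke^{-ik\omega}$, $q(\omega)=\min\{1,|\omega|/\alpha\}$ and $\eta=1/T\le\alpha/C_1$.

**Lemma 3 (Filter estimates).** The weights $h_k$ are nonnegative and sum to $1$. Moreover,
$$|\Phi|\ge\max\Big\{\frac{h_0}4,\ \frac1{1+\omega^2/\alpha^2}\Big\},\qquad|1-\Phi|\le2q,\qquad1-|\Phi|^2\le2q^2.\tag{10}$$
If $C_1$ is large enough, then
$$\operatorname{Re}\big[(M+\eta)\Phi\big]\gtrsim|\Phi|\,(\eta+\alpha q^2+\omega^2),\tag{11}$$
with an implied constant that does not depend on $C_1$.

*Proof.* The logarithm of the ratio in (5) has nonnegative Taylor coefficients, so $h_k\ge0$. With $\nu=\tan(\omega/2)$,
$$\Phi(\omega)=\Big(\frac{1+i\nu/b}{1+i\nu/\alpha}\Big)^\beta.$$
Hence $\sum_kh_k=1$ and $\sum_kkh_k=\frac\beta2(\frac1\alpha-\frac1b)\le\frac1\alpha$. These imply $|1-\Phi|\le2q$.

Next, $|\Phi|\ge(\alpha/b)^\beta\ge h_0/4$. Since $\beta\le2$ and $b\le1$,
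$$|\Phi|\ge\frac{1+\nu^2}{1+\nu^2/\alpha^2}\ge\frac1{1+\omega^2/\alpha^2}.$$
This also gives the last bound in (10).

For (11), by symmetry and continuity we may take $0<\omega\le\pi$. Write $\Phi=|\Phi|e^{-i\psi}$, where
$$0\le\psi=\beta\Big(\arctan\frac\nu\alpha-\arctan\frac\nu b\Big)=\pi-\theta-\beta\arctan\frac\alpha\nu-\beta\arctan\frac\nu b.$$
We first show that
$$\operatorname{Re}(Me^{-i\psi})\gtrsim\omega^2+\alpha q^2.\tag{12}$$

*Case $\omega\ge1/4$.* Here $\psi\le2b/\nu\le16b$. By (8),
$$\operatorname{Re}(Me^{-i\psi})\ge\omega^2/50-32b\omega\ge\omega^2/100.$$
Also $\alpha q^2\le\omega^2$, so (12) holds.

*Case $\omega<1/4$.* Here $\omega/2\le\nu\le\omega$. By (8), $|M|\ge\omega/2$, and $\phi=\arg M$ satisfies
$$\frac\pi2-\theta-2\omega\le\phi\le\frac\pi2-\frac\omega{100}.$$
Let $r=\min\{\omega/\alpha,\alpha/\omega\}$. We have $\arctan(\nu/b)\ge\arctan(4\omega)\ge3\omega$ and $\arctan(\alpha/\nu)\ge r/2$. Therefore
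$$\phi-\psi\ge-\frac\pi2+\omega+\frac r2.$$
Since $b\ge2\alpha$, we also have $\psi\ge\arctan\frac{\alpha\nu}{2\alpha^2+\nu^2}\ge r/12$. Therefore
$$\phi-\psi\le\frac\pi2-\frac\omega{100}-\frac r{12}.$$
So $\cos(\phi-\psi)\gtrsim\omega+r$. As $\omega r=\alpha q^2$, this proves (12).

It remains to add $\eta\cos\psi$. If $\omega\le\alpha/2$, then $\psi\le1$ and $\eta\cos\psi\ge\eta/2$. Otherwise $\alpha q^2\ge\alpha/4\ge C_1\eta/4$, and (12) absorbs this term when $C_1$ is large. ∎

To use Fourier analysis we need to know that trajectories are square summable.

**Lemma 4 (Square summability).** Let $f$ be finitely supported on $t\ge1$. The system
$$x+\Phi p=f,\qquad p_t\in B(x_t),\qquad x_t=p_t=0\ \text{ for }t\le0$$
has a unique solution, and $x,p\in\ell^2$.

*Proof.* Consider more generally $x+(\Phi+\varrho)p=f$ with $\varrho\ge0$. At time $t$, the past determines $x_t+(h_0+\varrho)p_t$. Minty's theorem [26] then determines $(x_t,p_t)$ uniquely.

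Call $\varrho$ *good* if $p\in\ell^2$ for every such $f$. In that case $x\in\ell^2$ too. Lemma 2 and monotonicity give $\langle p,(M+\eta)x\rangle\ge0$, that is,
$$\langle p,(M+\eta)(\Phi+\varrho)p\rangle\le\langle p,(M+\eta)f\rangle.$$
By (10), (11) and $\operatorname{Re}M\ge0$, the left side is $\gtrsim h_0\eta\|p\|^2$. Thus $\|p\|\le K\|f\|$ for a finite $K$ that is the same for all good $\varrho$.

Write $p_{\le N}$ for the truncation of $p$ after time $N$. For $\varrho=2$, summing $\langle p_t,x_t\rangle\ge0$ over $t\le N$ and using $|\Phi|\le1$ gives $\|p_{\le N}\|\le\|f\|$. So $2$ is good.

Now let $\varrho$ be good, and let $\varrho'\ge0$ satisfy $0\le\varrho-\varrho'\le1/(2K)$. Up to time $N$, the solution for $\varrho'$ agrees with the solution for $\varrho$ with input $f+(\varrho-\varrho')p_{\le N}$. Hence
$$\|p_{\le N}\|\le K\|f\|+\tfrac12\|p_{\le N}\|,$$
and $\varrho'$ is good. Finitely many such steps reach $\varrho=0$. ∎

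### A.3 Proof of Proposition 1

Put $x_t=z_t-z_0$ and $\chi_t=\chi(t/T)$, so that $p_t\in B(x_t)$. Let $x^\star=\operatorname{prox}_\lambda(s)-z_0$ and $p^\star=v-x^\star$. By the definition of $v$, we have $p^\star\in B(x^\star)$. The implied constants below do not depend on $C_1$.

*Step 1: Subproblem errors.* For $1\le t\le2T$, the definitions of $h_0$ and $s_t$ give
$$e_t:=x_t+h_0p_t-a_t=\frac{1+h_0}\Lambda\big(u_t+\Lambda(z_t-s_t)\big).$$
Let $p^\circ\in B(x^\circ)$ solve $x^\circ+h_0p^\circ=a_t$ exactly. The solver starts at distance $h_0\|p^\circ-p_{t-1}\|$ from its target. Monotonicity gives $h_0\|p_t-p^\circ\|\le\|e_t\|$. Therefore
$$\|e_t\|\le2^{1-C_2}h_0\|p^\circ-p_{t-1}\|\le2^{1-C_2}\big(h_0\|p_t-p_{t-1}\|+\|e_t\|\big).$$
With $\delta=2^{2-C_2}$, this yields
$$\|e_t\|\le\delta h_0\|p_t-p_{t-1}\|.\tag{13}$$

For the analysis, continue the recursion beyond time $2T$ with $e_t=0$, and set all sequences to zero for $t\le0$. Then (13) holds for every $t$, and
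$$x+\Phi p=\chi v+e.\tag{14}$$
By Lemma 4, $x,p\in\ell^2$.

*Step 2: Energy bound.* Define
$$\mathcal E=\int|\Phi|\,(\eta+\alpha q^2+\omega^2)\,\|\hat p\|^2.$$
Lemma 2, monotonicity, (11) and (14) give
$$\mathcal E\lesssim\langle p,(M+\eta)\chi v\rangle+\langle p,(M+\eta)e\rangle.\tag{15}$$
By (10) and (13), $\|e\|^2\le4\delta^2h_0\mathcal E$. By (8) and (10), $\int|M+\eta|^2\|\hat p\|^2\lesssim\mathcal E/h_0$. So the last term of (15) is $O(\delta\mathcal E)$, and it is absorbed when $C_2$ is large.

Finite differences of $\chi_t$ show that $\int\omega^{2j}|\hat\chi|^2\lesssim\eta^{2j-1}$ for $j=0,1,2$. Since $\eta\le\alpha$,
$$\int\frac{|M+\eta|^2}{\eta|\Phi|}\,|\hat\chi|^2\lesssim\eta^{-3}\int(\omega^2+\eta^2)^2|\hat\chi|^2\lesssim1.$$
By Cauchy–Schwarz, the first term on the right of (15) is $O(\sqrt{\mathcal E}\,\|v\|)$. Hence $\mathcal E\lesssim\|v\|^2$.

Now use (14), the bounds $q^2/|\Phi|\le2\omega^2/\alpha^2$ and $|\Phi|\ge h_0/4$, and $\eta\le\alpha$. We obtain
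$$\int q^2|\Phi|\,\|\hat p\|^2\lesssim\frac{\|v\|^2}\alpha,\qquad\int\frac{q^2}{|\Phi|}\,\|\hat x\|^2\lesssim\frac{\mathcal E}\alpha+\frac{\eta\|v\|^2}{\alpha^2}+\frac{\|e\|^2}{h_0}\lesssim\frac{\|v\|^2}\alpha.\tag{16}$$

*Step 3: From energy to distance.* Let $r=(1-\Phi)x$, and define the local covariance
$$c_t=\sum_kh_k\langle p_{t-k},x_{t-k}\rangle-\langle(\Phi p)_t,(\Phi x)_t\rangle=\frac12\sum_{j,k}h_jh_k\langle p_{t-j}-p_{t-k},x_{t-j}-x_{t-k}\rangle\ge0.$$
By (10) and (16),
$$\sum_tc_t\le\int(1-|\Phi|^2)\,\|\hat p\|\,\|\hat x\|\lesssim\frac{\|v\|^2}\alpha,\qquad\|r\|^2\lesssim\frac{\|v\|^2}\alpha.$$

Let $T<t\le2T$ and $d_t=x_t-x^\star$. Since $\chi_t=1$, equation (14) gives $(\Phi p)_t-p^\star=e_t-d_t$. Monotonicity then implies
$$0\le\sum_kh_k\langle p_{t-k}-p^\star,x_{t-k}-x^\star\rangle=c_t-\langle d_t-e_t,\ d_t-r_t\rangle.$$
It follows that $\|d_t\|^2\le2c_t+\|e_t\|^2+\|r_t\|^2$. Averaging over $t$,
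$$\|y-\operatorname{prox}_\lambda(s)\|^2\le\frac1T\sum_{t=T+1}^{2T}\|d_t\|^2\lesssim\frac{\|v\|^2}{\alpha T}\le\frac{\|v\|^2}{C_1}.$$
Taking $C_1$ large completes the proof. ∎

### A.4 Proof of Proposition 2

Because $\theta_\Omega$ is nonincreasing, Proposition 1 applies at every level $1\le i\le k$. Suppose that $\mathsf S_{i-1}$ is a solver. Write $\lambda=16^{-i}\Lambda$ and $z^\circ=\operatorname{prox}_\lambda(s)$.

For any $y$, let $s'=(s+15y)/16$, $z'=\operatorname{prox}_{16\lambda}(s')$ and $(z,u)=\mathsf S_{i-1}(s';y)$. Then $15\lambda(y-z')\in A(z')+\lambda(z'-s)$. Monotonicity gives $\langle y-z',z'-z^\circ\rangle\ge0$, so $\|y-z'\|\le\|y-z^\circ\|$.

Definition 1 and (3) give
$$\|u+\lambda(z-s)+15\lambda(z-y)\|\le8\lambda\|y-z'\|,\qquad\|z-y\|\le\tfrac32\|y-z'\|.$$
Hence $\|u+\lambda(z-s)\|\le31\lambda\|y-z^\circ\|$.

Apply this bound to lines 1 and 3 of Algorithm 2, and Proposition 1 to line 2. The final residual is at most $\frac{31^2}{2000}\lambda\|z_{\rm init}-z^\circ\|$, so $\mathsf S_i$ is a $\lambda$-solver.

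The numbers of calls satisfy $N_0=1$ and $N_i\le2N_{i-1}+O(16^{i\gamma(\theta)})$. Since $16^{\gamma(\theta)}\ge4$, we get $N_k=O(16^{k\gamma(\theta)})$. ∎

### A.5 Proof of Theorem 2

(a) Take $m=\lceil\sqrt{\log_{16}(\Lambda/\lambda)}\,\rceil$, so that $16^{-2m}\lambda\le\lambda_m\le\lambda$. Write $\Gamma(t)=\gamma(\theta_\Omega(t))$, which is nonincreasing and at most $1$.

Let $\gamma_j$ be the smallest grid value that is at least $\Gamma(\lambda_j/2)$. This defines a schedule. By Proposition 2, its nested solver is a $\lambda_m$-solver, and
$$\log(\text{cost})\le O(m)+m\log16\sum_{j=1}^m\gamma_j\le O(m)+m\log16\sum_{j=1}^m\Gamma(\lambda_j/2).$$
For $t\in[\lambda_{j+2},\lambda_{j+1}]$ we have $\Gamma(\lambda_j/2)\le\Gamma(t)$. So the last term is at most
$$\int_{\lambda_{m+2}}^{\lambda_2}\Gamma(t)\,\frac{dt}t\le\log\mathcal T_\Omega(\lambda,\Lambda)+4m\log16.$$

(b) Apply part (a) with $\lambda=\mu/4$. By (4), that schedule returns
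$$\|u^+\|\le\tfrac\mu2\|z-z^\star\|\le\tfrac12\|u\|.$$
Round $i$ of Algorithm 3 costs at most $2^i$, because the weights sum to at most $1$. The total is therefore at most $4\cdot8^m$ times the cost of that schedule. Finally, $\mathcal T_\Omega(\mu/4,\Lambda)\le4\,\mathcal T_\Omega(\mu,\Lambda)$. ∎

## B Proofs for Section 5

### B.1 Proof of Proposition 3

*The base solver.* The step (6) returns a pair for every $\Lambda>0$. Let $z^\circ=\operatorname{prox}_\Lambda(s)=\mathsf{Proj}(s-G(z^\circ)/\Lambda)$. For $\Lambda\ge8L$ we have $\|z-z^\circ\|\le\frac14\|z'-z^\circ\|$. Hence
$$\|u+\Lambda(z-s)\|\le2L\|z-z'\|\le\tfrac5{16}\Lambda\|z_{\rm init}-z^\circ\|,$$
so (6) is a $\Lambda$-solver.

*Initialization.* Let $\tilde z=\mathsf{Proj}(z_{\rm start}-G(z_{\rm start}))$. If $\tilde z=z_{\rm start}$, this point is the solution. Otherwise set
$$\hat L=\frac{\|G(\tilde z)-G(z_{\rm start})\|}{\|\tilde z-z_{\rm start}\|}\in[\mu,2L].$$
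Apply (6) with $\Lambda=\hat L$ and $s=z_{\rm init}=z_{\rm start}$. Writing $R=\|z_{\rm start}-z^\star\|$, the resulting pair has $\|z-z^\star\|\le(1+2\kappa)R$ and $\|u\|\le16L\kappa R$.

*Search.* Run Algorithm 3 repeatedly, over an enlarged list of candidates. A candidate consists of an integer $j\ge1$ and a schedule of depth $m$. It uses (6) with $\Lambda=2^j\hat L$ and has weight $8^{-m}/(j(j+1))$. The weights still sum to at most $1$.

Some $j=O(\log\kappa)$ has $8L\le\Lambda\le16L$. By the proof of Theorem 2(b), each halving of $\|u\|$ costs $2^{O(\sqrt{\log\kappa})}\mathcal T_\Omega(\mu,L)$ evaluations and projections. After $\lceil\log_2(16\kappa^2/\epsilon)\rceil$ halvings, and from then on, $\|z-z^\star\|\le\|u\|/\mu\le\epsilon R$. The powers of $\log\kappa$ are absorbed in $2^{O(\sqrt{\log\kappa})}$. ∎

### B.2 Proof of Lemma 1

We use two classical facts.

*The Green's function* [19]. Let $g$ be the Green's function of $\mathbb C\setminus\Omega$ with pole at infinity, extended by zero on $\Omega$. It is continuous and subharmonic on $\mathbb C$, and
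$$g(w)\le\log\big(\max_{\zeta\in\Omega}|w-\zeta|/\operatorname{cap}\Omega\big).$$
A set containing a segment of length $R$ has capacity at least $R/4$.

*The Ahlfors–Beurling estimate* [13, Section IV.6]. Let $D$ be a Jordan domain, $w_0\in D$, and $E\subseteq\partial D\cap\{\operatorname{Re}w\ge a_1\}$. Suppose that for each $a\in(\operatorname{Re}w_0,a_1)$, a vertical crosscut at abscissa $a$, of measurable length $\Theta(a)$, separates $w_0$ from $E$. Then the harmonic measure of $E$ from $w_0$ is at most
$$\frac8\pi\exp\Big(-\pi\int_{\operatorname{Re}w_0}^{a_1}\frac{da}{\Theta(a)}\Big).$$

By symmetry and convexity, $\mu\in\Omega$. Let $\Omega_0=\Omega-\mu$ and $R=\max_{\Omega_0}|\zeta|\in[3L/4,L]$. For $0<r\le R$, put
$$\vartheta(r)=\max\{\arg\zeta:\zeta\in\Omega_0,\ |\zeta|=r\}\in[0,\pi/2].$$
This function is upper semicontinuous. It is nonincreasing because $\Omega_0$ is convex and contains $0$.

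*Step 1: Bounding $g_\Omega$.* The triangle with vertices $0$, $re^{i\vartheta(r)}$ and $re^{i\vartheta(R)}$ lies in $\Omega_0$, and its angle at $0$ is at most $\pi/2$. Consequently, $\Omega_0$ contains $\rho e^{\pm i\phi}$ whenever $0<\rho\le R/2$ and $\vartheta(R)\le\phi\le\vartheta(2\rho)$.

Consider the subharmonic function $w\mapsto g(\mu+e^w)$ on the Jordan domain
$$D=\{a+i\phi:\ -K<a<\log(R/2),\ \ \vartheta(2e^a)<\phi<2\pi-\vartheta(2e^a)\}.$$
It vanishes on the upper and lower boundaries. It is at most $\log6$ on the right end, and it tends to zero uniformly on the left end as $K\to\infty$. Its value at $w_0=\log\mu+i\pi$ is $g_\Omega$. The Ahlfors–Beurling estimate gives
$$g_\Omega\le\frac{8\log6}\pi\exp\Big(-\int_{2\mu}^R\gamma(\vartheta(r))\,\frac{dr}r\Big).\tag{17}$$

*Step 2: Comparing the angles.* For $t\le R$, let $\bar\vartheta(t)=\frac1t\int_0^t\vartheta(r)\,dr\ge\vartheta(t)$. Take $\zeta=\mu+re^{i\phi}\in\Omega$ with $\phi\ge0$.

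- If $r\ge t$, then $\arg(\zeta+t)\le\phi\le\vartheta(t)$.
- If $r<t$, then $\arg(\zeta+t)\le r\phi/t\le\bar\vartheta(t)$.

Thus $\theta_\Omega(t)\le\bar\vartheta(t)$. Since $\bar\vartheta'=-(\bar\vartheta-\vartheta)/t$ almost everywhere,
$$\int_{2\mu}^R(\bar\vartheta-\vartheta)\,\frac{dt}t\le\frac\pi2.$$
As $\gamma$ is increasing and $(2/\pi)$-Lipschitz, the integral in (17) is at least $\log\mathcal T_\Omega(2\mu,R)-1$. Finally, $\mathcal T_\Omega(\mu,L)\le\frac83\mathcal T_\Omega(2\mu,R)$. ∎

### B.3 Proof of Proposition 4

*Step 1: One chain.* Let $\Psi(w)=\sum_{j\ge-1}c_jw^{-j}$, with $c_{-1}>0$, map $\{|w|>1\}$ conformally onto $\mathbb C\setminus\Omega$. Its coefficients are real by symmetry. It extends continuously to the unit circle, where it takes values in $\Omega$. The point $w_0=\Psi^{-1}(0)$ is real and $|w_0|=e^{g_\Omega}$.

Define $J$ on $\ell^2(\mathbb N)$ by $J_{kl}=c_{l-k}$, with $c_j=0$ for $j<-1$. It is a compression of multiplication by $\Psi$ on the circle. So for a unit vector $\xi$, the number $\xi^*J\xi$ is an average of boundary values of $\Psi$, and it lies in $\Omega$. The same holds for the leading $K\times K$ section $J_K$.

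Let $v_k=w_0^{-k}$. The identity $\Psi(w_0)=0$ gives $Jv=-c_{-1}e_1$. Let $v^K$ solve $J_Kv^K=-c_{-1}e_1$. Strong monotonicity gives
$$\mu\|v^K-v_{\le K}\|\le\|J\|\,\|v_{>K}\|,$$
which tends to zero as $K\to\infty$. Fix $K$ with
$$\|v^K-v\|\le\tfrac1{10}e^{-g_\Omega N/n}\|v\|.\tag{18}$$

*Step 2: The instance.* Work in $\mathbb R^n\otimes\mathbb R^K\otimes\mathbb R^D$. Fix a unit vector $f\in\mathbb R^D$, and define
$$\mathcal G_i(x)=n\big[(e_ie_i^\top\otimes J_K\otimes I)\,x+c_{-1}\,e_i\otimes e_1\otimes f\big],\qquad G_i(z)=Q\,\mathcal G_i(Q^\top z),$$
where $Q$ is a uniformly random orthogonal matrix. Then $W(G)\subseteq\Omega$ and $Q^\top z^\star=\sum_ie_i\otimes v^K\otimes f$.

If $\Omega$ lies in the disk with diameter $[0,\Lambda]$, then $\|J_K-\frac\Lambda2I\|\le\frac\Lambda2$. Equivalently, $\|J_Kx\|^2\le\Lambda\langle J_Kx,x\rangle$ for all $x$. So each $G_i$ is $1/(n\Lambda)$-cocoercive.

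*Step 3: What the algorithm can reach.* Fix the algorithm's random seed, and treat its output as query number $N+1$. Reveal $Q$ only on the span $V$ of the queries and answers so far, written in the hidden coordinates $x=Q^\top z$. Conditionally on this information, $Q$ is a uniformly random isometry from $V^\perp$ onto $(QV)^\perp$.

In hidden coordinates, query $t$ is therefore a vector of $V$ plus a multiple of a uniformly random direction in $V^\perp$. We generate that direction by projecting an independent standard Gaussian vector $\xi_t$ onto $V^\perp$.

View $\xi_1,\dots,\xi_{N+1}$ as $nK\times D$ matrices, and let $U\subseteq\mathbb R^D$ be the span of all their rows. The subspace $\mathbb R^{nK}\otimes U$ is invariant under the linear part of every $\mathcal G_i$. Also, $J_K$ increases the last nonzero index of a vector by at most one. By induction on the queries, the hidden output lies in
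$$\operatorname{span}\{e_i\otimes e_k\otimes f:\ k\le N_i\}+\mathbb R^{nK}\otimes U,$$
where $N_i$ counts the queries to $G_i$.

Projecting onto $\mathbb R^{nK}\otimes U^\perp$ gives
$$\|z-z^\star\|\ge\operatorname{dist}(f,U)\Big(\sum_i\|v^K_{>N_i}\|^2\Big)^{1/2}.$$
Since $\sum_iN_i\le N$, Jensen's inequality gives
$$\sum_i\|v_{>N_i}\|^2=\|v\|^2\sum_ie^{-2g_\Omega N_i}\ge n\|v\|^2e^{-2g_\Omega N/n}.$$
Together with (18), this shows that
$$\|z-z^\star\|\ge\tfrac9{11}\operatorname{dist}(f,U)\,e^{-g_\Omega N/n}\|z^\star\|.$$

The subspace $U$ has a rotation-invariant law and dimension at most $nK(N+1)$. For $D$ large, $\operatorname{dist}(f,U)\ge3/4$ with probability at least $0.9$. Averaging over the seed and $Q$ yields a fixed $Q$ with the claimed property. ∎

## C Proofs for Section 6

Throughout this appendix, $\Lambda=L_c/n$.

### C.1 Proof of Theorem 3(a)

We construct a $\Lambda$-solver that is always correct and has expected cost $O(n\log(2n))$. It is loopless SVRG [15, 18] for operators [30, 2], followed by a test.

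Let $z^\circ=\operatorname{prox}_\Lambda(s)$, $\Delta=\|z_{\rm init}-z^\circ\|$ and $\eta=1/(4L_c)$. Start from $z=\bar z=\mathsf{Proj}(z_{\rm init})$. In each step, draw $i$ uniformly and set
$$z^+=\mathsf{Proj}\Big(\frac{z-\eta\tilde g+\eta\Lambda s}{1+\eta\Lambda}\Big),\qquad\tilde g=G_i(z)-G_i(\bar z)+G(\bar z).\tag{19}$$
With probability $1/n$ set $\bar z^+=z$, and otherwise set $\bar z^+=\bar z$. After the first evaluation of $G(\bar z)$, a step costs $O(1)$ evaluations in expectation.

Put $H(z)=\langle G(z)-G(z^\circ),z-z^\circ\rangle$. By (7),
$$\mathbb E\|\tilde g-G(z^\circ)\|^2\le2L_c\big(H(z)+H(\bar z)\big).$$
The point $z^\circ$ is fixed by (19) when $\tilde g=G(z^\circ)$. Hence
$$(1+\eta\Lambda)^2\,\mathbb E\|z^+-z^\circ\|^2\le\|z-z^\circ\|^2-\tfrac32\eta H(z)+\tfrac12\eta H(\bar z).$$
Define the potential $P=(1+\eta\Lambda)^2\|z-z^\circ\|^2+n\eta H(\bar z)$. Since $\eta\Lambda=1/(4n)$,
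$$\mathbb EP^+\le\|z-z^\circ\|^2+\big(n-\tfrac12\big)\eta H(\bar z)\le\Big(1-\frac1{5n}\Big)P.$$
By (7), $G$ is $L_c$-Lipschitz, so initially $P=O(n\Delta^2)$. After $O(n\log(2n))$ steps, $\|z-z^\circ\|\le\Delta/(40n)$ with probability at least $1/2$.

Now take one step (19) with $\tilde g=G(z)$, and set
$$u=G(z^+)-G(z)+(z-z^+)/\eta+\Lambda(s-z^+)\in A(z^+).$$
This step does not increase the distance to $z^\circ$. So the residual $r=\|u+\Lambda(z^+-s)\|$ is at most $10L_c\|z-z^\circ\|$. With probability at least $1/2$, it is at most $\Lambda\Delta/4$.

Accept $(z^+,u)$ if $r\le\frac\Lambda3\|z^+-z_{\rm init}\|$, and otherwise repeat the whole procedure. By (3), the test passes whenever $r\le\Lambda\Delta/4$, and passing implies $r\le\Lambda\Delta/2$. This gives the desired solver.

By (4), one call at $z_{\rm start}$ returns a pair with $\|u\|\le2\Lambda\|z_{\rm start}-z^\star\|$. Then $\lceil\log_2(2\Lambda/(\mu\epsilon))\rceil$ calls to Algorithm 3 give an $\epsilon$-accurate point. Theorem 2(b) bounds their cost. ∎

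### C.2 Proof of Theorem 3(b)

Let $\Omega'$ be the intersection of $\Omega$ with the disk of diameter $[0,\Lambda]$. It is a shape with smallest real part $\mu$ and largest modulus $\Lambda$. Proposition 4 and Lemma 1, applied to $\Omega'$, give the lower bound
$$N\gtrsim n\,\mathcal T_{\Omega'}(\mu,\Lambda)\log(1/\epsilon)$$
on instances that satisfy (7). It suffices to prove that
$$\theta_\Omega(t)\le\theta_{\Omega'}(t)+O(\sqrt{t/\Lambda})\qquad\text{for }\mu\le t\le\Lambda,\tag{20}$$
because integrating (20) gives $\mathcal T_\Omega(\mu,\Lambda)\lesssim\mathcal T_{\Omega'}(\mu,\Lambda)$.

We may assume that $t\le\Lambda/64$. Put $r=\sqrt{t\Lambda}$, and take $\zeta\in\Omega$ with $\operatorname{Im}\zeta\ge0$. We move $\zeta$ into $\Omega'$ in two steps.

First, if $|\zeta-\mu|>r$, let $\zeta'$ be the point of the segment $[\mu,\zeta]$ at distance $r$ from $\mu$. Then
$$\arg(\zeta'+t)\ge\arg(\zeta-\mu)-\arcsin(2t/r)\ge\arg(\zeta+t)-O(\sqrt{t/\Lambda}).$$
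Otherwise let $\zeta'=\zeta$. In both cases $|\zeta'|\le2r\le\Lambda/4$.

Second, if $\zeta'$ lies outside the disk, then $|\zeta'|^2>\Lambda\operatorname{Re}\zeta'$. Let $\zeta''$ be the foot of the perpendicular from $0$ to the line through $\zeta'$ and $\Lambda$. It lies on the segment $[\zeta',\Lambda]\subseteq\Omega$, and on the boundary of the disk by Thales' theorem. Moreover,
$$|\zeta''-\zeta'|=\frac{|\zeta'|^2-\Lambda\operatorname{Re}\zeta'}{|\Lambda-\zeta'|}\le\frac{8r}{3\Lambda}\,|\zeta'+t|.$$
So this step changes $\arg(\,\cdot+t)$ by $O(\sqrt{t/\Lambda})$. This proves (20). ∎
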